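\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\setlist{nolistsep,leftmargin=*}

\newcommand{\ii}{{\boldsymbol i}}
\newcommand{\jj}{{\boldsymbol j}}
\newcommand{\nn}{{\boldsymbol n}}
\newcommand{\DD}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathcal N}
\newcommand{\UU}{\mathscr U}
\newcommand{\glt}{\sim_{\rm GLT}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bd}{blockdiag}
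\DeclareMathOperator{\bt}{blocktril}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Additive and multiplicative Schwarz preconditioning for GLT sequences:\\ sharp conditions on covers with finite overlap,\\ with applications to eigenvalue clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{A_n\}_n$ be a generalized locally Toeplitz (GLT) sequence with an almost everywhere invertible symbol. Garoni, Rifqui and Serra-Capizzano computed the symbols of its additive Schwarz (AS) and multiplicative Schwarz (MS) preconditioners for a fixed number of subdomains converging to regular sets. We allow any number of subdomains, of any shape and in any order, provided that each grid point lies in a bounded number of them. We prove that: (a)~the AS preconditioner, rescaled by the overlap multiplicities, preserves the symbol of every such sequence if and only if both the interfaces and the subdomains of vanishing relative size contain a negligible fraction of the grid; the condition on the sizes can be dropped for banded and for uniformly integrable sequences; (b)~the MS preconditioner preserves the symbol of every Hermitian positive definite (HPD) sequence in these two classes if and only if, for each fixed radius, most grid points have a neighborhood of that radius inside one subdomain. Under these conditions, the eigenvalues of the preconditioned matrices are clustered as the symbol predicts in the HPD case. In general they are not, and we give a sufficient condition for non-Hermitian matrices. Finally, for HPD matrices and with no restriction on the overlap, we prove a determinant inequality for the MS iteration matrix that bounds the number of outliers and of GMRES iterations.
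\end{abstract}

\section{Introduction}\label{sec:i}

Discretizing a linear differential problem on finer and finer meshes produces matrices $A_n$ of growing size, and very often $\{A_n\}_n$ is a generalized locally Toeplitz (GLT) sequence \cite{bgd,book}. Such a sequence has a symbol $\kappa$, which describes its asymptotic singular value distribution. If the preconditioners $P_n$ form a GLT sequence with the same symbol, and $\kappa$ is invertible a.e., then the singular values of $P_n^{-1}A_n$ are clustered at $1$. One therefore wants to know which preconditioners preserve the symbol.

This question has recently been studied for the block Jacobi (BJ), block Gauss--Seidel (BGS), additive Schwarz (AS) and multiplicative Schwarz (MS) preconditioners. Garoni and Serra-Capizzano \cite{GLH} treated BJ/BGS in one dimension with a fixed number of blocks. Rifqui, Ratnani and Serra-Capizzano \cite{RRS1,RRS2} added overlap and restricted variants, mainly in one dimension. The result we start from is due to Garoni, Rifqui and Serra-Capizzano \cite[Theorems~7.1 and~7.3]{GRS}. It holds in every dimension, for a fixed number $\nu$ of subdomains that converge to regular (Peano--Jordan measurable) sets $\Omega_1,\ldots,\Omega_\nu$. It states that BJ/BGS preserve the symbol and that, if $\kappa$ is invertible a.e., MS has symbol $\kappa$ and AS has symbol $\kappa/\sum_k\chi_{\Omega_k}$. The criterion used in these works to pass from singular values to eigenvalues \cite[Theorem~3.1]{GLH} requires Hermitian positive definite (HPD) preconditioners, which BGS and MS normally are not.

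Here we ask exactly which decompositions give these conclusions. We consider ordered covers of the grid with {\em finite overlap}, meaning that each point lies in a bounded number of subdomains. The subdomains need not converge and their number is arbitrary. Three properties of the covers are relevant (Definition~\ref{geo}). They are {\em thin} if the interfaces contain a vanishing fraction of the grid. They are {\em deep} if, for each fixed radius, most points have a neighborhood of that radius inside some subdomain. They are {\em macroscopic} if the subdomains of vanishing relative size have negligible total size. Thin covers are deep, and the covers of \cite{GRS} have all three properties. For finite overlap and a.e.\ invertible symbols, and whenever the preconditioners are defined, we prove the following.
\begin{itemize}
\item The AS preconditioner, rescaled by the overlap multiplicities, preserves the symbol of {\em every} GLT sequence if and only if the covers are thin and macroscopic. The same equivalence holds for BJ/BGS, and for MS when the overlap vanishes asymptotically (Theorem~\ref{t:all}).
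\item On thin covers, all four conclusions hold for every {\em admissible} GLT sequence (Theorem~\ref{t:thin}). Banded sequences and uniformly integrable sequences are admissible for all covers, and all GLT sequences are admissible for macroscopic covers.
\item The MS preconditioner preserves the symbol of every admissible HPD sequence if and only if the covers are deep, whereas the rescaled AS preconditioner does so if and only if they are thin (Theorems~\ref{t:deep} and~\ref{t:adm}).
\item In the situation of the previous item, the eigenvalues of the preconditioned matrices are clustered as the symbol predicts. On thin covers, this extends to admissible non-Hermitian sequences under a trace-norm bound and a logarithmic condition on the local problems (Theorem~\ref{t:eig}). The hypotheses of \cite{GRS} alone do not imply eigenvalue clustering (Example~\ref{e:eig}).
\end{itemize}
We also prove a non-asymptotic result for the MS preconditioner of an HPD matrix, valid for every cover. It bounds the outliers and the GMRES residuals by a ratio of determinants (Theorem~\ref{t:det}). For MS with non-vanishing overlap acting on {\em all} GLT sequences, we obtain a sufficient condition (thin and macroscopic) and a necessary one (deep), but no characterization.

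The proof in \cite{GRS} applies the GLT algebra to $\nu$ summands or factors, which is no longer possible when $\nu\to\infty$. We use instead the known description of AS/MS as BJ/BGS for an enlarged system \cite{GO}, and we compare $A_n$ with a matrix that decouples over small cells, in the spirit of Tilli's locally Toeplitz construction \cite{Tilli}. The main step is to control the inverse of the enlarged triangular matrix through its determinant (Lemma~\ref{l:stab}).

Sections~\ref{sec:glt} and~\ref{sec:def} recall GLT sequences and the four preconditioners. Section~\ref{sec:prel} contains the conditions on the covers and the auxiliary lemmas. The main results are proved in Section~\ref{sec:main} and applied to eigenvalues and GMRES in Section~\ref{sec:app}. Section~\ref{sec:c} lists the questions left open.

\section{Overview of the theory of GLT sequences}\label{sec:glt}

We fix positive integers $d,s$ and multi-indices $\nn=\nn(n)\in\mathbb N^d$ with $\min(\nn)\to\infty$. The grid is $G_n=\prod_{r=1}^d\{1,\ldots,n_r\}$, and $N=|G_n|$. A matrix of size $Ns$ is written as $A=[A_{\ii\jj}]_{\ii,\jj\in G_n}$ with $s\times s$ blocks. It is {\em $b$-banded} if $A_{\ii\jj}=O$ for $\|\ii-\jj\|_\infty>b$. We denote by $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_F$ the spectral, trace and Frobenius norms. The singular values $\sigma_j$ are arranged in non-increasing order and continued by zeros. The standard matrix inequalities used below can be found in \cite{Bhatia}; in particular,
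\begin{equation}\label{weyl}
\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y),\qquad\sigma_{i+j-1}(XY)\le\sigma_i(X)\sigma_j(Y).
\end{equation}

In all our sequences $\{X_n\}_n$, both dimensions of $X_n$ lie between $N$ and a constant multiple of $N$. A sequence is {\em zero-distributed} if, for each $\delta>0$, only $o(N)$ singular values exceed $\delta$. Equivalently, $X_n$ is the sum of a matrix of rank $o(N)$ and a matrix of norm $o(1)$. We write $X_n\approx Y_n$ if $\{X_n-Y_n\}_n$ is zero-distributed. A sequence is {\em sparsely unbounded} (s.u.)\ if, for each $\epsilon>0$, there is $t$ such that eventually at most $\epsilon N$ singular values exceed $t$. A sequence of square matrices is {\em sparsely vanishing} (s.v.)\ if, for each $\epsilon>0$, there is $\delta>0$ such that eventually at most $\epsilon N$ singular values are smaller than $\delta$. We use freely the following consequences of \eqref{weyl}.
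\begin{itemize}
\item Sums and products of s.u.\ sequences are s.u., and a relation $X_n\approx Y_n$ can be multiplied by an s.u.\ sequence on either side.
\item Both s.u.\ and s.v.\ are preserved by $\approx$. The inverses of an s.v.\ sequence of invertible matrices are s.u.
\item For square matrices, if $\{X_nY_n\}_n$ is s.v.\ and $\{Y_n\}_n$ is s.u., then $\{X_n\}_n$ is s.v.
\item If $X_n\approx O$ and $\|X_n\|=O(1)$, then $\|X_n\|_1=o(N)$ and $\|X_n\|_F^2=o(N)$.
\end{itemize}

For $a:[0,1]^d\to\mathbb C$ continuous a.e., let $D_\nn(a)=\diag_{\ii\in G_n}a(\ii/\nn)I_s$. For $f:[-\pi,\pi]^d\to\mathbb C^{s\times s}$ in $L^1$, let $T_\nn(f)=[f_{\ii-\jj}]_{\ii,\jj\in G_n}$ be the Toeplitz matrix of its Fourier coefficients.

\begin{definition}[\textbf{GLT sequence}]
Let $\kappa:[0,1]^d\times[-\pi,\pi]^d\to\mathbb C^{s\times s}$ be measurable. We write $\{A_n\}_n\glt\kappa$ if there are finite sums $\sum_ia_{i,m}f_{i,m}$, with $a_{i,m},f_{i,m}$ as above, that converge to $\kappa$ a.e., and numbers $\epsilon_m\to0$, with the following property. For each $m$ and all large $n$, the matrix $A_n-\sum_iD_\nn(a_{i,m})T_\nn(f_{i,m})$ is the sum of a matrix of rank at most $\epsilon_mN$ and a matrix of norm at most $\epsilon_m$.
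\end{definition}

We need four properties. The first three are proved in \cite{bgd}; see also \cite[Section~3.4]{GRS}.
\begin{enumerate}[label=\textbf{GLT\arabic*.}]
\item A GLT sequence is s.u. It is s.v.\ if its symbol is invertible a.e.
\item $\{T_\nn(f)\}_n\glt f$ and $\{D_\nn(a)\}_n\glt aI_s$. Symbols respect sums and products, and also inverses when the symbol is invertible a.e.
\item If $\{A_n\}_n\glt\kappa$, then $\{B_n\}_n\glt\kappa$ if and only if $B_n\approx A_n$.
\item If $\{A_n\}_n$ is a GLT sequence and $\epsilon>0$, there are $b,c$ such that eventually $A_n=X_n+Y_n+Z_n$, where $X_n$ is $b$-banded, $\|X_n\|\le c$, $\|Y_n\|\le\epsilon$ and $\rank Z_n\le\epsilon N$.
\end{enumerate}
To obtain {\bf GLT4}, fix a large $m$ in the definition. The diagonal factors are s.u., so deleting their entries above a large threshold is a change of small rank. Then replace each $f_{i,m}$ by a trigonometric polynomial close to it in $L^1$. By the standard bound $\|T_\nn(f)\|_1\le CN\|f\|_{L^1}$, this change has small trace norm compared with $N$. The singular value decomposition (SVD) splits it into a term of small rank and a term of small norm.

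\section{BJ/BGS/AS/MS preconditioners}\label{sec:def}

The preconditioners depend on a subdomain only through the grid points it contains. We therefore define a {\em cover} $\UU_n=(\Omega_1,\ldots,\Omega_\nu)$ as an ordered list of non-empty subsets of $G_n$, called subdomains, whose union is $G_n$. Both $\nu$ and the $\Omega_k$ depend on $n$. Let $m_n(\ii)$ be the number of indices $k$ with $\ii\in\Omega_k$, and set
\[ M_n=\diag_{\ii\in G_n}m_n(\ii)I_s,\qquad\omega=\sup_n\max_{\ii\in G_n}m_n(\ii). \]
The covers have {\em finite overlap} if $\omega<\infty$, and {\em vanishing overlap} if $\sum_k|\Omega_k|=N+o(N)$.

Let $R_k$ be the $|\Omega_k|s\times Ns$ matrix that restricts a vector to $\Omega_k$. We denote by $A[\Omega]$ the principal submatrix of $A$ associated with $\Omega\subseteq G_n$, so that $A[\Omega_k]=R_kAR_k^*$. If all the matrices $A[\Omega_k]$ are invertible, we set
\[ B_k(A)=R_k^*A[\Omega_k]^{-1}R_k,\qquad E(A)=(I-B_\nu(A)A)\cdots(I-B_1(A)A). \]

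\begin{definition}[\textbf{preconditioners} {\cite[Section~5]{GRS}}]
The AS and MS preconditioners are
\[ P^{AS}(A)=\Bigl[\sum_kB_k(A)\Bigr]^{-1},\qquad P^{MS}(A)=A(I-E(A))^{-1}. \]
Each of them is said to be {\em defined} if the inverses involved exist. When $\UU_n$ is a partition, the BJ and BGS preconditioners are
\[ P^{BJ}(A)=\sum_kR_k^*R_kAR_k^*R_k,\qquad P^{BGS}(A)=\sum_{l\le k}R_k^*R_kAR_l^*R_l. \]
\end{definition}

\begin{remark}\label{r:hpd}
Let $A$ be HPD and $\|v\|_A^2=v^*Av$. Then $B_k(A)A$ is the $A$-orthogonal projection onto the vectors supported in $\Omega_k$. Hence $\|E(A)v\|_A\le\|v\|_A$, and equality forces $R_kAv=0$ for all $k$, i.e., $v=0$. So $P^{MS}(A)$ is defined. The matrix $\sum_kB_k(A)$ is HPD, so $P^{AS}(A)$ is defined as well.
\end{remark}

\section{Preliminaries}\label{sec:prel}

In Section~\ref{sec:geo} we introduce the conditions on the covers. Section~\ref{sec:lift} describes the enlarged system, and Section~\ref{sec:adm} provides the approximation and stability lemmas. The covers have finite overlap throughout this section.

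\subsection{Thin, deep and macroscopic covers}\label{sec:geo}

Two points of $G_n$ are {\em adjacent} if their Euclidean distance is $1$. The {\em interface} $\Gamma_n$ is the set of points $\ii$ such that some subdomain contains $\ii$ and misses a point of $G_n$ adjacent to $\ii$. We set $\NN_h(\ii)=\{\jj\in G_n:\|\jj-\ii\|_\infty\le h\}$.

\begin{definition}[\textbf{thin, deep and macroscopic covers}]\label{geo}
The covers $\UU_n$ are:
\begin{itemize}
\item {\em thin}, if $|\Gamma_n|=o(N)$;
\item {\em deep}, if for each fixed $h$ there are only $o(N)$ points $\ii$ such that $\NN_h(\ii)$ is contained in no subdomain;
\item {\em macroscopic}, if $\displaystyle\lim_{\eta\to0}\limsup_{n\to\infty}\frac1N\sum_{k:\,|\Omega_k|\le\eta N}|\Omega_k|=0$.
\end{itemize}
\end{definition}

\begin{remark}\label{r:geo}
A box in $G_n$ is connected. If it does not meet $\Gamma_n$, every subdomain therefore either contains it or is disjoint from it. In particular, thin covers are deep. Conversely, if $\ii\in\Gamma_n$ and $m_n(\ii)=1$, then $\NN_1(\ii)$ lies in no subdomain. Thus deep covers with vanishing overlap are thin.
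\end{remark}

For $h\in\mathbb N$, the {\em $h$-cells} are the non-empty sets $G_n\cap(h\jj+\{1,\ldots,h\}^d)$ with $\jj\in\mathbb Z^d$.

\begin{example}\label{e:covers}\hfill
\begin{enumerate}
\item In \cite{GRS}, $\nu$ is fixed and the $k$th subdomain differs by $o(N)$ points from $\{\ii:\ii/\nn\in\Omega^{(k)}\}$, where $\Omega^{(k)}\subseteq[0,1]^d$ has a boundary of measure zero. Then $\omega\le\nu$, and the covers are macroscopic because the sum in Definition~\ref{geo} is at most $\nu\eta N$. For all but $o(N)$ points $\ii\in\Gamma_n$, the point $\ii/\nn$ is within $1/\min(\nn)$ of the compact null set $\bigcup_k\partial\Omega^{(k)}$. Hence the covers are thin. Moreover, $M_n\approx D_\nn(\sum_k\chi_{\Omega^{(k)}})$.
\item Let $h_n\to\infty$, however slowly. Enlarge each $h_n$-cell by $v_n\le h_n$ layers and list the resulting boxes in any order. Then $\omega\le3^d$ and $|\Gamma_n|\le2dN/h_n$, so the covers are thin. They are not macroscopic if $h_n^d=o(N)$.
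\item Insert all the singletons, at arbitrary positions, into the lists of thin covers. For MS, this interleaves a point Gauss--Seidel sweep with the subdomain solves. The new covers are deep but not thin.
\end{enumerate}
\end{example}

\subsection{Connection with an enlarged block system}\label{sec:lift}

Let $R$ be the matrix with block rows $R_1,\ldots,R_\nu$. Then $R^*R=M_n$ and $\|R\|^2\le\omega$. The matrix $RAR^*$ has $\nu\times\nu$ blocks $R_kAR_l^*$, and we denote its block diagonal and block lower triangular parts by
\[ \DD(A)=\bd(RAR^*)=\bigoplus_kA[\Omega_k],\qquad\LL(A)=\bt(RAR^*). \]
Both maps are linear, and $\det\LL(A)=\det\DD(A)$. Their block rows are indexed by the pairs $(k,\ii)$ with $\ii\in\Omega_k$. Let $L_\mu$ be the $\mu\times\mu$ lower triangular matrix of ones. Grouping the pairs by $\ii$ turns $\LL(I)$ into $\bigoplus_\ii L_{m_n(\ii)}\otimes I_s$, so
\begin{equation}\label{LI}
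\|\LL(I)\|\le\omega,\qquad\|\LL(I)^{-1}\|\le2,\qquad\det\LL(I)=1.
\end{equation}
The following identities are classical; see \cite{GO}.

\begin{lemma}\label{l:lift}
If $\DD(A)$ is invertible, then $\sum_kB_k(A)=R^*\DD(A)^{-1}R$ and $I-E(A)=R^*\LL(A)^{-1}RA$. For a partition, $R$ is a permutation matrix, $P^{BJ}(A)=R^*\DD(A)R$ and $P^{BGS}(A)=R^*\LL(A)R$.
\end{lemma}
\begin{proof}
Only the formula for $E(A)$ needs an argument. Given $v$, put $e_0=v$, $c_k=A[\Omega_k]^{-1}R_kAe_{k-1}$ and $e_k=e_{k-1}-R_k^*c_k$. Then $e_\nu=E(A)v$ and $\sum_{l\le k}R_kAR_l^*c_l=R_kAv$ for all $k$. With $c=(c_k)_k$, this reads $\LL(A)c=RAv$, while $v-e_\nu=R^*c$.
\end{proof}

In particular, $P^{MS}(A)^{-1}=R^*\LL(A)^{-1}R$ whenever $P^{MS}(A)$ is defined. For partitions, AS and MS coincide with BJ and BGS when they are defined.

The next lemma is the classical weak type estimate for triangular truncation, which goes back to Matsaev; see \cite{GK}. We include a short proof.

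\begin{lemma}\label{l:weak}
For every matrix $A$ of size $Ns$ and every $j$, both $\sigma_j(\DD(A))$ and $\sigma_j(\LL(A))$ are at most $17\omega\|A\|_1/j$.
\end{lemma}
\begin{proof}
We have $\|RAR^*\|_1\le\omega\|A\|_1$ and $\|\bd X\|_1\le\|X\|_1$. So it suffices to show that $\sigma_j(\bt X)\le17\|X\|_1/j$ for every $X$. Put $S(X)=\bt X-\frac12\bd X$. If $X\ge O$, then $S=S(X)$ satisfies $S+S^*=X$, and for $t>0$
\[ \det(I+t^2S^*S)\le\det\bigl((I+tS)^*(I+tS)\bigr)=\det\bigl(I+\tfrac t2\bd X\bigr)^2\le{\rm e}^{t\tr X}. \]
Taking $t=1/u$, we see that at most $\tr X/(u\log2)$ singular values of $S$ exceed $u$. A general $X$ equals $X_1-X_2+{\rm i}X_3-{\rm i}X_4$ with $X_l\ge O$ and $\sum_l\tr X_l\le2\|X\|_1$. Then $\bt X$ is a sum of five terms, namely $\frac12\bd X$ and unimodular multiples of the $S(X_l)$. By \eqref{weyl}, the number of its singular values above $u$ is at most $\frac5u(\frac2{\log2}+\frac12)\|X\|_1\le17\|X\|_1/u$.
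\end{proof}

Lemma~\ref{l:accr} controls the local problems of a matrix with a positive definite Hermitian part.

\begin{lemma}\label{l:accr}
Suppose that $H=(A+A^*)/2$ is HPD, and let $\phi:(0,\infty)\to[0,\infty)$ be convex and non-increasing. Then $\DD(A)$ is invertible and $\sum_j\phi(\sigma_j(\DD(A)))\le\omega\tr\phi(H)$, where $j$ runs up to the size of $\DD(A)$.
\end{lemma}
\begin{proof}
Let $v_j$ be orthonormal right singular vectors of $A[\Omega_k]$, and let $w_j=R_k^*v_j$. Then $\sigma_j(A[\Omega_k])=\|A[\Omega_k]v_j\|\ge w_j^*Hw_j>0$. By monotonicity and Jensen's inequality, $\phi(\sigma_j(A[\Omega_k]))\le w_j^*\phi(H)w_j$. The sum of the right-hand sides over $j$ and $k$ is $\tr(M_n\phi(H))\le\omega\tr\phi(H)$.
\end{proof}

\subsection{Admissible sequences}\label{sec:adm}

When $\nu$ is large, $\DD(Z)$ can have large rank although $Z$ has small rank. We therefore replace the rank by
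\[ \rho(Z)=\sum_k\rank(R_kZ). \]
This quantity is subadditive and bounds the ranks of $Z$, $\DD(Z)$ and $\LL(Z)$. If $Z$ has $r$ non-zero rows, then $\rho(Z)\le\omega r$.

\begin{definition}[\textbf{admissible sequence}]\label{d:adm}
A sequence $\{A_n\}_n$ is admissible for the covers $\UU_n$ if, for each $\epsilon>0$, there are $b,c$ such that eventually
\begin{equation}\label{adm}
A_n=X_n+Y_n+Z_n,\qquad X_n\mbox{ is $b$-banded},\qquad\|X_n\|\le c,\qquad\|Y_n\|_1\le\epsilon N,\qquad\rho(Z_n)\le\epsilon N.
\end{equation}
\end{definition}

Admissible sequences form a vector space. We call $\{A_n\}_n$ {\em banded} if all the $A_n$ are $b$-banded for one $b$, and {\em uniformly integrable} if
\[ \lim_{\eta\to0}\limsup_{n\to\infty}\frac1N\sum_{j\le\eta N}\sigma_j(A_n)=0. \]
Uniform integrability implies $\|A_n\|_1=O(N)$. It holds if $\|A_n\|_F^2=O(N)$. It also holds for $\{T_\nn(f)\}_n$ with $f\in L^1$, since $f$ is a bounded function plus a function of small $L^1$ norm.

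Let $A^{[h]}$ be obtained from $A$ by deleting the entries that couple different $h$-cells. If $X$ is $b$-banded, the non-zero rows of $X-X^{[h]}$ belong to points within distance $b$ of another cell. Hence
\begin{equation}\label{rows}
X-X^{[h]}\mbox{ has at most }2dbsN/h\mbox{ non-zero rows.}
\end{equation}

\begin{lemma}\label{l:adm}
A GLT sequence $\{A_n\}_n$ is admissible in each of the following cases: {\rm(a)}~the covers are macroscopic; {\rm(b)}~the sequence is banded; {\rm(c)}~the sequence is uniformly integrable.
\end{lemma}
\begin{proof}
Fix $\epsilon>0$. All the estimates below are meant for large $n$.

(a) At most $\omega/\eta$ subdomains have more than $\eta N$ points, so
\[ \rho(Z)\le s\sum_{|\Omega_k|\le\eta N}|\Omega_k|+\frac\omega\eta\rank Z. \]
Choose $\eta$ such that the first term is at most $\epsilon N/2$, and apply {\bf GLT4} with tolerance $\min(\epsilon/s,\epsilon\eta/(2\omega))$.

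(b) Divide the rows into $p=s(2b+1)^d$ classes, according to their position within a block and to the residue of their grid point modulo $2b+1$. Rows in the same class have disjoint supports. If $r$ rows have Euclidean norm above $t$, then at least $r/p$ of them are mutually orthogonal, and $A_n$ has at least $r/p$ singular values above $t$. By {\bf GLT1}, we can choose $t$ so that $r\le\epsilon N/\omega$. Put these rows in $Z_n$ and the others in $X_n$. Then $\rho(Z_n)\le\epsilon N$ and $\|X_n\|\le pt$.

(c) Choose $\eta\le\epsilon$ such that $\sum_{j\le3\eta N}\sigma_j(A_n)\le\epsilon N$. Apply {\bf GLT4} with tolerance $\eta$, and fix $h\ge2dbs/\eta$. Let $U$ be a diagonal matrix with entries $\pm1$ that are constant on each $h$-cell. By \eqref{rows}, $A_n-UA_nU$ is the sum of a matrix of rank at most $3\eta N$ and a matrix of norm at most $2\eta$. Its first $\lfloor3\eta N\rfloor$ singular values have sum at most $2\epsilon N$ by Ky Fan's inequality, and the others are at most $2\eta$. The matrix $A^{[h]}$ is the average of $UAU$ over all such $U$. Hence $\|A_n-A_n^{[h]}\|_1\le(2+2s)\epsilon N$, and the map $A\mapsto A^{[h]}$ increases neither $\|\cdot\|$ nor $\|\cdot\|_1$. Let $A_n'$ be obtained by deleting the first $\lfloor3\eta N\rfloor$ terms of the SVD of $A_n$. Then $\|A_n'\|\le\epsilon/\eta$ and $\|A_n-A_n'\|_1\le\epsilon N$. So $(A_n')^{[h]}$ is $h$-banded, has norm at most $\epsilon/\eta$, and is within $(3+2s)\epsilon N$ of $A_n$ in trace norm.
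\end{proof}

An admissible sequence can be replaced by one that decouples over cells, with a negligible effect on the enlarged matrices.

\begin{lemma}\label{l:loc}
Let $\{A_n\}_n$ be admissible and let $h_n\to\infty$. There are matrices $C_n=C_n^{[h_n]}$ such that $\DD(C_n)$ is invertible and
\[ A_n\approx C_n,\qquad\DD(A_n)\approx\DD(C_n),\qquad\LL(A_n)\approx\LL(C_n). \]
\end{lemma}
\begin{proof}
Take \eqref{adm} with $\epsilon=1/q$. By \eqref{rows}, for all $n$ beyond a threshold depending on $q$, we have $A_n-X_n^{[h_n]}=Y_n+Z_n'$ with $\|Y_n\|_1\le N/q$ and $\rho(Z_n')\le2N/q$. Let $q=q(n)\to\infty$ so slowly that this holds for all large $n$. Put $C_n=X_n^{[h_n]}+\eta_nI$, where $\eta_n\in(0,1/n)$ is chosen to make $\DD(C_n)=\DD(X_n^{[h_n]})+\eta_nI$ invertible. Then $A_n-C_n$ is the sum of a matrix of trace norm $o(N)$ and a matrix with $\rho=o(N)$. Lemma~\ref{l:weak} handles the first summand, and the rank bounds given by $\rho$ handle the second.
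\end{proof}

The norm of $\LL(A_n)^{-1}$ may grow exponentially even if all the local problems are well conditioned. Lemma~\ref{l:stab} shows that this growth affects few singular values, whatever the shape and the order of the subdomains.

\begin{lemma}\label{l:stab}
If $\{A_n\}_n$ is admissible and $\{\DD(A_n)\}_n$ is s.v., then $\{\LL(A_n)\}_n$ is s.v.
\end{lemma}
\begin{proof}
Fix $\epsilon>0$ and take \eqref{adm}. The matrix $V_n=X_n+Y_n$ satisfies $\|V_n\|_1\le c_1N$ with $c_1$ independent of $n$. Choose $\delta\in(0,1)$ such that eventually $\DD(A_n)$ has at most $\epsilon N$ singular values below $\delta$. Then $\DD(V_n)$ has at most $2\epsilon N$ such singular values. Raise them to $\delta$ in the SVD of each diagonal block. This adds to $\DD(V_n)$ a block diagonal matrix $F_n$ with $\|F_n\|\le1$ and $\rank F_n\le2\epsilon N$. The block triangular matrix $L_n'=\LL(V_n)+F_n$ satisfies
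\[ |\det L_n'|=|\det(\DD(V_n)+F_n)|\ge\delta^{\omega sN}. \]
By Lemma~\ref{l:weak}, $\sigma_j(L_n')\le1+17\omega c_1N/j$, and therefore
\[ \sum_j\log^+\sigma_j(L_n')\le N\int_0^{\omega s}\log\Bigl(1+\frac{17\omega c_1}x\Bigr){\rm d}x=c_2N. \]
If $q$ singular values of $L_n'$ are smaller than $\eta<1$, the two estimates give $q\log(1/\eta)\le(c_2+\omega s\log(1/\delta))N$. Hence $q\le\epsilon N$ for a suitable $\eta$ independent of $n$. Since $\rank(\LL(A_n)-L_n')\le3\epsilon N$, the matrix $\LL(A_n)$ eventually has at most $4\epsilon N$ singular values below $\eta$.
\end{proof}

\section{Main results}\label{sec:main}

We prove the sufficient conditions in Theorems~\ref{t:deep}--\ref{t:thin} and their converses in Theorems~\ref{t:adm}--\ref{t:all}.

\subsection{GLT analysis on deep covers}

Our first main result concerns the MS preconditioner. It requires most points to lie well inside one subdomain, and it puts no condition on the shapes of the other subdomains that contain them.

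\begin{theorem}\label{t:deep}
Suppose that the covers have finite overlap and are deep. Let $\{A_n\}_n\glt\kappa$ be admissible, and assume that $P^{MS}(A_n)$ is defined for every $n$ and that $\{\DD(A_n)\}_n$ is s.v. Then
\[ E(A_n)\approx O,\qquad\{P^{MS}(A_n)\}_n\glt\kappa. \]
The assumption on $\DD(A_n)$ holds if the matrices $H_n=(A_n+A_n^*)/2$ are HPD and form an s.v.\ sequence. In particular, it holds if the $A_n$ are HPD and $\kappa$ is invertible a.e.
\end{theorem}
\begin{proof}
The $h$-cell of a point $\ii$ is contained in $\NN_h(\ii)$. Since the covers are deep, we can choose $h_n\to\infty$ so slowly that the $h_n$-cells contained in no subdomain have $o(N)$ points in total. Let $C_n$ be given by Lemma~\ref{l:loc}. Each factor $I-B_k(C_n)C_n$ is a direct sum over the cells, and its summand on a cell $Q\subseteq\Omega_k$ is $I-C_n[Q]^{-1}C_n[Q]=O$. Thus $E(C_n)$ vanishes on every cell contained in a subdomain, and $\rank E(C_n)=o(N)$.

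By Lemma~\ref{l:stab}, $\{\LL(A_n)\}_n$ is s.v., and hence so is $\{\LL(C_n)\}_n$. Their inverses are s.u., so
\[ \LL(A_n)^{-1}-\LL(C_n)^{-1}=\LL(A_n)^{-1}\bigl(\LL(C_n)-\LL(A_n)\bigr)\LL(C_n)^{-1}\approx O. \]
Lemma~\ref{l:lift} now gives $E(A_n)\approx E(C_n)\approx O$. Consequently $\{(I-E(A_n))^{-1}\}_n$ is s.u., and
\begin{equation}\label{EP}
P^{MS}(A_n)-A_n=A_n(I-E(A_n))^{-1}E(A_n)\approx O.
\end{equation}
The GLT relation follows from {\bf GLT3}.

For the last assertion, apply Lemma~\ref{l:accr} with $\phi(x)=\max(2-x/\delta,0)$. The number of singular values of $\DD(A_n)$ below $\delta$ is then at most $2\omega$ times the number of eigenvalues of $H_n$ below $2\delta$.
\end{proof}

\subsection{GLT analysis on thin covers}

On thin covers the local problems need no separate assumption, and all four preconditioners can be treated.

\begin{theorem}\label{t:thin}
Suppose that the covers have finite overlap and are thin, and let $\{A_n\}_n\glt\kappa$ be admissible.
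\begin{enumerate}
\item If the covers are partitions, then $\{P^{BJ}(A_n)\}_n\glt\kappa$ and $\{P^{BGS}(A_n)\}_n\glt\kappa$.
\item If $\kappa$ is invertible a.e.\ and $P^{AS}(A_n)$ is defined for every $n$, then $\{P^{AS}(A_n)M_n\}_n\glt\kappa$.
\item If $\kappa$ is invertible a.e.\ and $P^{MS}(A_n)$ is defined for every $n$, then $\{P^{MS}(A_n)\}_n\glt\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $h_n\to\infty$ with $h_n^d|\Gamma_n|=o(N)$, and let $C_n$ be given by Lemma~\ref{l:loc}. Group the pairs $(k,\ii)$ according to the $h_n$-cell of $\ii$. Then $C_n$, $R$, $\DD(C_n)$, $\LL(C_n)$ and $\LL(I)$ become direct sums over the cells. The cells that meet $\Gamma_n$ account for $o(N)$ rows and columns. By Remark~\ref{r:geo}, any other cell $Q$ lies in some number $\mu\le\omega$ of subdomains and is disjoint from the rest. On such a cell, the summands of $R$, $\DD(C_n)$, $\LL(C_n)$, $\LL(I)$ are
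\[ (1,\ldots,1)^T\otimes I,\qquad I_\mu\otimes C_n[Q],\qquad L_\mu\otimes C_n[Q],\qquad L_\mu\otimes I. \]
Hence $\DD(C_n)R-RC_n$ and $\LL(C_n)-\DD(C_n)\LL(I)$ have rank $o(N)$. By Lemma~\ref{l:loc} and \eqref{LI},
\begin{equation}\label{key}
\DD(A_n)R\approx RA_n,\qquad\LL(A_n)\approx\DD(A_n)\LL(I).
\end{equation}
For partitions we have $R^*R=I$ and $\LL(I)=I$. Item~1 follows from \eqref{key}, Lemma~\ref{l:lift} and {\bf GLT3}.

Now let $\kappa$ be invertible a.e., so that $\{C_n\}_n$ is s.v. The number of singular values of $\DD(C_n)$ below $\delta$ is at most $\omega$ times the corresponding number for $C_n$, plus $o(N)$. Thus $\{\DD(A_n)\}_n$ is s.v., and item~3 follows from Theorem~\ref{t:deep}. For item~2, multiply the first relation in \eqref{key} by $R^*\DD(A_n)^{-1}$ to get
\begin{equation}\label{ASM}
P^{AS}(A_n)^{-1}A_n\approx M_n.
\end{equation}
Since $\{M_n\}_n$ is s.v.\ and $\{A_n\}_n$ is s.u., the sequence $\{P^{AS}(A_n)^{-1}\}_n$ is s.v. We may therefore multiply \eqref{ASM} by $P^{AS}(A_n)$, which gives $P^{AS}(A_n)M_n\approx A_n$.
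\end{proof}

\begin{remark}
If $\{M_n\}_n\glt m(\boldsymbol x)I_s$, item~2 says that the AS preconditioners have symbol $\kappa/m$. By Example~\ref{e:covers} and Lemma~\ref{l:adm}(a), Theorem~\ref{t:thin} contains \cite[Theorem~7.3]{GRS}. It also contains the part of \cite[Theorem~7.1]{GRS} concerning BJ/BGS preconditioners of square matrices.
\end{remark}

\begin{remark}
In the setting of Theorem~\ref{t:thin}, let $\kappa$ be invertible a.e. Let $\widetilde D_n\approx\DD(A_n)$ be invertible, and let $\Xi_n$ satisfy $\|\Xi_n\|=O(1)$ and $R^*\Xi_nR=I$. Then \eqref{key} gives $R^*\Xi_n\widetilde D_n^{-1}RA_n\approx I$. This covers the restricted AS preconditioner, studied for fixed $\nu$ in \cite{RRS1,RRS2}. It also covers the optimized variants in which the local matrices are changed only in rows associated with $\Gamma_n$.
\end{remark}

The invertibility of $\kappa$ cannot be removed from item~2, even for HPD matrices and two subdomains.

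\begin{example}
Let $d=s=1$, $N=3n$, $\Omega_1=\{1,\ldots,2n\}$, $\Omega_2=\{n+1,\ldots,3n\}$ and $\epsilon=1/n$. A direct computation shows that
\[ A_n=\begin{bmatrix}1&\epsilon&0\\\epsilon&2\epsilon^2&0\\0&0&1\end{bmatrix}\otimes I_n\qquad\mbox{gives}\qquad P^{AS}(A_n)=\begin{bmatrix}3/4&\epsilon/2&0\\\epsilon/2&\epsilon^2&0\\0&0&1\end{bmatrix}\otimes I_n. \]
For $x\in(0,\frac13)$, the symbol of $\{A_n\}_n$ equals $1$, but that of $\{P^{AS}(A_n)M_n\}_n$ equals $\frac34$.
\end{example}

\subsection{Necessity of the conditions on the covers}

Both depth and thinness are detected by a single banded and well conditioned sequence, the shifted Laplacian
\[ K_n=T_\nn(\kappa_0),\qquad\kappa_0(\boldsymbol\theta)=\Bigl(1-\frac1{2d}\sum_{r=1}^d\cos\theta_r\Bigr)I_s,\qquad\tfrac12I\le K_n\le\tfrac32I. \]

\begin{theorem}\label{t:adm}
For covers with finite overlap, the following are equivalent.
\begin{enumerate}[label={\rm(\alph*)}]
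\item The covers are deep.
\item $\{P^{MS}(A_n)\}_n\glt\kappa$ for every admissible HPD sequence $\{A_n\}_n\glt\kappa$ with $\kappa$ invertible a.e.
\item $\{P^{MS}(K_n)\}_n\glt\kappa_0$.
\end{enumerate}
The same holds with ``thin'' in place of ``deep'' and $P^{AS}(\cdot)M_n$ in place of $P^{MS}(\cdot)$.
\end{theorem}
\begin{proof}
Theorems~\ref{t:deep}--\ref{t:thin} and Lemma~\ref{l:adm} give (a)$\Rightarrow$(b)$\Rightarrow$(c) in both cases. To prove (c)$\Rightarrow$(a), we may take $s=1$, since all the matrices involved are tensor products with $I_s$. Then $K_n=I-J$, where $J_{\ii\jj}=1/(4d)$ for adjacent points and $J_{\ii\jj}=0$ otherwise. Note that $\|J\|\le\frac12$, so $K_n[\Omega]^{-1}=\sum_{p\ge0}J[\Omega]^p$ has non-negative entries for every $\Omega$.

\medskip\noindent{\em The MS case.} Let $u=(I-B_k(K_n)K_n)v$. Then $u=v$ outside $\Omega_k$, and $R_ku=K_n[\Omega_k]^{-1}R_kJ(I-R_k^*R_k)v$. So $v\ge0$ implies $u\ge0$, entrywise. Moreover, $u_\ii=(Ju)_\ii$ for $\ii\in\Omega_k$.

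Fix $h$, and suppose that $Q=\NN_h(\ii)$ lies in no subdomain. Let $v\ge0$ satisfy $v\ge\gamma$ on $Q$. Every point of $Q\cap\Omega_k$ is joined to $Q\setminus\Omega_k$ by a path of at most $2dh$ steps whose points, except the last, lie in $\Omega_k$. Using $u=Ju$ along this path, we get $u\ge(4d)^{-2dh}\gamma$ on $Q$. If $\Omega_k$ does not meet $Q$, then $u=v$ on $Q$. At most $\omega(2h+1)^d$ subdomains meet $Q$. Starting from the indicator vector of $Q$, we obtain
\[ \sum_{\jj\in Q}E(K_n)_{\ii\jj}\ge\gamma_h,\qquad\gamma_h=(4d)^{-2dh\omega(2h+1)^d}. \]
So row $\ii$ of $E(K_n)$ has squared norm at least $\gamma_h^2(2h+1)^{-d}$.

On the other hand, (c) implies $E(K_n)=P^{MS}(K_n)^{-1}(P^{MS}(K_n)-K_n)\approx O$. By Remark~\ref{r:hpd}, $\|E(K_n)\|\le\sqrt3$. Hence $\|E(K_n)\|_F^2=o(N)$, and there are only $o(N)$ points $\ii$ as above.

\medskip\noindent{\em The AS case.} The matrix $B=\sum_kB_k(K_n)$ has norm at most $2\omega$. By (c), $M_nK_n^{-1}-B\approx O$. This matrix has bounded norm, so its trace is $o(N)$. The trace equals
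\[ \sum_k\sum_{\ii\in\Omega_k}\sum_{p\ge0}\bigl[(J^p)_{\ii\ii}-(J[\Omega_k]^p)_{\ii\ii}\bigr]. \]
Every term is non-negative. The term with $p=2$ is at least $(4d)^{-2}$ if $\ii$ is adjacent to a point outside $\Omega_k$. Hence $|\Gamma_n|=o(N)$.
\end{proof}

For macroscopic covers, and in particular for fixed $\nu$, the word ``admissible'' can be omitted from Theorem~\ref{t:adm}. Our last main result identifies the covers that work for all GLT sequences.

\begin{theorem}\label{t:all}
For covers with finite overlap, the following are equivalent.
\begin{enumerate}[label={\rm(\alph*)}]
\item The covers are thin and macroscopic.
\item $\{P^{AS}(A_n)M_n\}_n\glt\kappa$ whenever $\{A_n\}_n\glt\kappa$, $\kappa$ is invertible a.e., and the preconditioners are defined.
\item Statement {\rm(b)} holds for sequences of HPD matrices.
\end{enumerate}
If the overlap also vanishes, the same holds with $P^{MS}(A_n)$ in place of $P^{AS}(A_n)M_n$. If the covers are partitions, it holds with $P^{BJ}(A_n)$ and with $P^{BGS}(A_n)$, and the invertibility of $\kappa$ may be omitted.
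\end{theorem}
\begin{proof}
Lemma~\ref{l:adm}(a) and Theorem~\ref{t:thin} give (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Assume (c). For HPD matrices, BJ and BGS are special cases of AS and MS, so we consider only the latter two. By Theorem~\ref{t:adm} and Remark~\ref{r:geo}, the covers are thin.

Suppose that they are not macroscopic. Then there are $\gamma>0$ and positive integers $r_n=o(N)$ such that, for infinitely many $n$, the subdomains with at most $r_n$ points have total size at least $\gamma N$. Call these subdomains small. We give a counterexample for $s=1$; for general $s$, take its tensor product with $I_s$. Let $V_n$ be an $N\times r_n$ Vandermonde matrix with distinct nodes. Any set of at most $r_n$ of its rows is linearly independent. We can therefore choose $t_n>0$ such that
\[ A_n=I+t_nV_nV_n^* \]
satisfies $A_n[\Omega_k]\ge nI$ for every small $\Omega_k$. The matrices $A_n$ are HPD and $A_n\approx I$, so $\{A_n\}_n\glt1$.

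\medskip\noindent{\em The AS case.} The matrix $B=\sum_kB_k(A_n)$ satisfies $O\le B\le M_n$, and (c) gives $B\approx M_n$. Hence $\tr(M_n-B)=o(N)$. But $\tr(M_n-B)=\sum_k\tr(I-A_n[\Omega_k]^{-1})\ge(1-1/n)\gamma N$ for infinitely many $n$, a contradiction.

\medskip\noindent{\em The MS case.} We have $\LL(A_n)+\LL(A_n)^*=\DD(A_n)+RA_nR^*\ge\DD(A_n)$. Thus $\|\LL(A_n)x\|\ge\frac n2\|x\|$ for every $x$ supported in the blocks of the small subdomains. For infinitely many $n$, the matrix $\LL(A_n)$ then has at least $\gamma N$ singular values that are at least $n/2$. Its size is $N+o(N)$. So $P^{MS}(A_n)^{-1}=R^*\LL(A_n)^{-1}R$ has at most $(1-\gamma)N+o(N)$ singular values above $2\omega/n$. It follows that $\{P^{MS}(A_n)\}_n$ is not s.u., which contradicts (c) and {\bf GLT1}.
\end{proof}

\section{Applications to GLT preconditioning}\label{sec:app}

\subsection{Eigenvalues of the preconditioned matrices}

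The results of Section~\ref{sec:main} suggest the following behavior, in line with \cite[Remark~8.1]{GRS}.
\begin{itemize}[leftmargin=32pt]
\item[(MS)] For each $\epsilon>0$, all but $o(N)$ eigenvalues of $P^{MS}(A_n)^{-1}A_n$ lie in the disk $|z-1|<\epsilon$.
\item[(AS)] For each $\epsilon\in(0,\frac12)$ and $\ell=1,\ldots,\omega$, the disk $|z-\ell|<\epsilon$ contains $s\,|\{\ii:m_n(\ii)=\ell\}|+o(N)$ eigenvalues of $P^{AS}(A_n)^{-1}A_n$.
\end{itemize}
For partitions, these are statements about BGS and BJ. Both can fail under the hypotheses of \cite[Theorem~7.3]{GRS}, as we show with the familiar device of a weighted cyclic shift.

\begin{example}\label{e:eig}
Let $d=s=1$ and $N=2n\ge6$, and partition the grid into its two halves. Let $S$ be the $n\times n$ cyclic shift, $\Delta=\diag((2/n)^n,1,\ldots,1)$ and $F=\Delta^{-1}S/n$. Then
\[ A_n=\begin{bmatrix}\Delta&S/n\\S/n&\Delta\end{bmatrix}\quad\mbox{gives}\quad P^{BJ}(A_n)^{-1}A_n=\begin{bmatrix}I&F\\F&I\end{bmatrix},\quad P^{BGS}(A_n)^{-1}A_n=\begin{bmatrix}I&F\\O&I-F^2\end{bmatrix}. \]
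We have $\|A_n\|\le2$, $\{A_n\}_n\glt1$ and $F^n=2^{-n}I$. So all the eigenvalues in the BJ case lie on the circle $|z-1|=\frac12$, and half of those in the BGS case lie on the circle $|z-1|=\frac14$.
\end{example}

To exclude this behavior, we call $\{X_n\}_n$ {\em logarithmically uniformly integrable} (l.u.i.)\ if
\[ \lim_{\eta\to0}\limsup_{n\to\infty}\frac1N\sum_{j\le\eta N}\log(1+\sigma_j(X_n))=0. \]
Such a sequence is s.u. By \eqref{weyl} with $i=j$, sums and products of l.u.i.\ sequences are l.u.i. Any sequence with $\sigma_j(X_n)\le cN/j$ is l.u.i., and so is any sequence with $\|X_n\|_1=O(N)$. The idea of passing from singular value clusters to eigenvalue clusters through Weyl's majorant theorem is well known; see, e.g., \cite{SBG}. We need it in the following form.

\begin{lemma}\label{l:lui}
Let $\{X_n\}_n$ be an l.u.i.\ sequence of square matrices with $X_n\approx X_n'$ and $\|X_n'\|\le c$, where $c>0$. For each fixed $t\ge1$,
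\begin{equation}\label{logs}
\sum_j\log(1+t\sigma_j(X_n))\le\rank(X_n')\log(1+tc)+o(N).
\end{equation}
For each $\epsilon>0$, at most $\rank(X_n')+o(N)$ eigenvalues of $X_n$ have modulus at least $\epsilon$.
\end{lemma}
\begin{proof}
There are $r_n=o(N)$ and $\eta_n\to0$ such that $\sigma_{j+r_n}(X_n)\le\sigma_j(X_n')+\eta_n$ for all $j$. The first $r_n$ terms in \eqref{logs} contribute $o(N)$, because the sequence is l.u.i. This proves \eqref{logs}. By Weyl's majorant theorem, $\sum_j\log(1+t|\lambda_j(X_n)|)\le\sum_j\log(1+t\sigma_j(X_n))$. If $q_n$ eigenvalues have modulus at least $\epsilon$, we get $q_n\log(1+t\epsilon)\le\rank(X_n')\log(1+tc)+o(N)$. The ratio of the two logarithms tends to $1$ as $t\to\infty$.
\end{proof}

\begin{theorem}\label{t:eig}
Suppose that the covers have finite overlap. Let $\{A_n\}_n\glt\kappa$ be admissible, with $\kappa$ invertible a.e.
\begin{enumerate}
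\item Let the $A_n$ be HPD. Then {\rm(MS)} holds if the covers are deep, and {\rm(AS)} holds if they are thin.
\item Let the covers be thin, let $\|A_n\|_1=O(N)$, and let $\{\DD(A_n)^{-1}\}_n$ exist and be l.u.i. Then each of {\rm(MS)} and {\rm(AS)} holds, provided that the corresponding preconditioners are defined.
\item The assumption on $\DD(A_n)$ in item~2 holds if $(A_n+A_n^*)/2\ge T_\nn(gI_s)$ for a scalar function $g\ge0$ with $g,\log g\in L^1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\Theta_n=P^{AS}(A_n)^{-1}A_n$. We first note that (AS) follows from this property:
\begin{equation}\label{poly}
\mbox{for each real polynomial $p$ and $\epsilon'>0$,}\qquad|\{j:|p(\lambda_j(\Theta_n))|\ge\epsilon'\}|\le\rank p(M_n)+o(N).
\end{equation}
Indeed, $p(z)=\prod_{l=1}^\omega(z-l)$ shows that only $o(N)$ eigenvalues lie outside the $\omega$ disks. The polynomial $\prod_{l\ne\ell}(z-l)$ shows that the $\ell$th disk contains at most $s|\{m_n=\ell\}|+o(N)$ eigenvalues. These upper bounds add up to $Ns+o(N)$, so they are attained up to $o(N)$. Note also that $p(\Theta_n)\approx p(M_n)$ on thin covers, by \eqref{ASM}.

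1. The sequences $\{A_n^{\pm1/2}\}_n$ are s.u. By Theorem~\ref{t:deep} and Remark~\ref{r:hpd}, the matrices $A_n^{1/2}E(A_n)A_n^{-1/2}$ form a zero-distributed sequence of contractions. Since $P^{MS}(A_n)^{-1}A_n=I-E(A_n)$, Lemma~\ref{l:lui} gives (MS). For thin covers, the Hermitian matrices $A_n^{1/2}p(\Theta_n)A_n^{-1/2}$ differ by a zero-distributed sequence from $A_n^{1/2}p(M_n)A_n^{-1/2}$, whose rank is $\rank p(M_n)$. The moduli of their eigenvalues are their singular values, so \eqref{poly} holds.

2. The matrices $\Theta_n=R^*\DD(A_n)^{-1}RA_n$ form an l.u.i.\ sequence, and so do the $p(\Theta_n)$. Lemma~\ref{l:lui} gives \eqref{poly}. For (MS), we know from Theorem~\ref{t:deep} that $E(A_n)\approx O$. By Lemmas~\ref{l:lift} and~\ref{l:lui}, it remains to show that $\{\LL(A_n)^{-1}\}_n$ is l.u.i. Put
\[ F_n=\DD(A_n)^{-1}\LL(A_n)\LL(I)^{-1}. \]
This sequence is l.u.i.\ by Lemma~\ref{l:weak} and \eqref{LI}. Moreover, $F_n\approx I$ by \eqref{key}, and $\det F_n=1$. Using the last identity and then \eqref{logs}, we obtain
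\[ \sum_j\log^+\sigma_j(F_n^{-1})=\sum_j\log^+\sigma_j(F_n)\le\sum_j\log(1+\sigma_j(F_n-I))=o(N). \]
So $\{F_n^{-1}\}_n$ is l.u.i., and the same is true of $\LL(A_n)^{-1}=\LL(I)^{-1}F_n^{-1}\DD(A_n)^{-1}$.

3. Let $\phi(x)=\log^+(\delta/x)$. The eigenvalues of the scalar Toeplitz matrix generated by $g$ are the averages $(2\pi)^{-d}\int g|p_j|^2$, where $p_1,\ldots,p_N$ are orthonormal trigonometric polynomials with $\sum_j|p_j|^2=N$. By Lemma~\ref{l:accr}, the monotonicity of eigenvalues and Jensen's inequality,
\[ \sum_j\phi(\sigma_j(\DD(A_n)))\le\omega\tr\phi(T_\nn(gI_s))\le\frac{\omega sN}{(2\pi)^d}\int\phi(g). \]
Since $\log(1+1/x)\le\log(1+1/\delta)+\phi(x)$, it follows that
\[ \frac1N\sum_{j\le\eta N}\log\bigl(1+\sigma_j(\DD(A_n)^{-1})\bigr)\le\eta\log(1+1/\delta)+\frac{\omega s}{(2\pi)^d}\int\log^+(\delta/g). \]
Let $\eta\to0$ and then $\delta\to0$.
\end{proof}

Item~3 applies, for instance, when the Hermitian part of $A_n$ dominates a fixed positive multiple of the discrete Laplacian, whose symbol $\sum_r(2-2\cos\theta_r)$ has an integrable logarithm.

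\subsection{Outliers and GMRES iterations for arbitrary overlap}

We now drop the assumption of finite overlap. The {\em first-visit partition} of a cover consists of the non-empty sets among
\[ W_k=\Omega_k\setminus(\Omega_1\cup\cdots\cup\Omega_{k-1}),\qquad k=1,\ldots,\nu. \]
For an HPD matrix $A$, we set
\[ \HH=\sum_k\log\det A[W_k]-\log\det A\ge0, \]
where empty sets are omitted. The number ${\rm e}^\HH$ is Kaporin's condition number \cite{Kaporin} of $A$ preconditioned by BJ on this partition.

Inequality \eqref{det} below is related to Meany's inequality \cite{Meany} and to its block extension \cite[Theorem~4.5]{PJM}, which bound the norm of a product of projections by means of a Gram determinant. Here all the singular values are bounded together, and this is what allows us to count outliers. The estimate of the GMRES residual by a product of singular values, used in the proof, is due to Moret \cite{Moret}.

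\begin{theorem}\label{t:det}
Let $A$ be HPD, let the cover be arbitrary, and put $\widehat E=A^{1/2}E(A)A^{-1/2}$. Then
\begin{equation}\label{det}
\det(I-\widehat E^*\widehat E)\ge{\rm e}^{-\HH},
\end{equation}
with equality for partitions. Moreover, the following hold.
\begin{enumerate}
\item $\|\widehat E\|_F^2\le\HH$, and at most $\HH/\epsilon^2$ eigenvalues of $P^{MS}(A)^{-1}A$ satisfy $|\lambda-1|\ge\epsilon$.
\item The residuals $r_q$ of GMRES, applied to $P^{MS}(A)^{-1}A$ in the $A$-inner product, satisfy
\[ \|r_q\|_A\le{\rm e}^\HH(4\HH/q)^{q/2}\|r_0\|_A,\qquad q\ge1. \]
In particular, $\|r_q\|_A\le2^{-q}\|r_0\|_A$ for $q\ge20\HH$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given $e_0$, put $e_k=(I-B_k(A)A)e_{k-1}$ and $y_k=Ae_k$. The decrease $\|e_{k-1}\|_A^2-\|e_k\|_A^2$ is the squared $A$-norm of the projection of $e_{k-1}$ onto the vectors supported in $\Omega_k$. Projecting onto the vectors supported in $W_k\subseteq\Omega_k$ instead, we get
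\begin{equation}\label{loss}
\|e_0\|_A^2-\|e_\nu\|_A^2\ge\sum_k\bigl\|A[W_k]^{-1/2}\,y_{k-1}|_{W_k}\bigr\|^2=\|\Phi y_0\|^2,
\end{equation}
where $\Phi$ is the square matrix of the linear map $y_0\mapsto(A[W_k]^{-1/2}y_{k-1}|_{W_k})_k$. For partitions, \eqref{loss} is an equality.

If $y_0$ is supported in $W_l$, it vanishes on $\Omega_1,\ldots,\Omega_{l-1}$, and so $y_0=y_1=\cdots=y_{l-1}$. Thus $\Phi$ is block lower triangular with respect to the first-visit partition, with diagonal blocks $A[W_l]^{-1/2}$. Inequality \eqref{loss} says that $I-\widehat E^*\widehat E\ge A^{1/2}\Phi^*\Phi A^{1/2}$. Taking determinants gives \eqref{det}.

1. Write $\sigma_j=\sigma_j(\widehat E)<1$. By Schur's inequality and \eqref{det},
\[ \sum_j|\lambda_j(E(A))|^2\le\sum_j\sigma_j^2\le-\sum_j\log(1-\sigma_j^2)\le\HH. \]

2. The method is Euclidean GMRES for $F=I-\widehat E$ with initial residual $r=A^{1/2}r_0$. Let ${\rm vol}$ denote the square root of the Gram determinant, and put $V={\rm vol}(r,Fr,\ldots,F^{q-1}r)$. If $V=0$, then $r_q=0$, since $F$ is invertible. Otherwise,
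\[ \|r_q\|_A=\frac{{\rm vol}(r,Fr,\ldots,F^qr)}{{\rm vol}(Fr,\ldots,F^qr)}. \]
The families $(F^jr)_{j\ge0}$ and $(\widehat E^jr)_{j\ge0}$ are related by a triangular matrix with diagonal entries $\pm1$. So the numerator equals ${\rm vol}(r,\widehat Er,\ldots,\widehat E^qr)\le\|r\|\,\sigma_1\cdots\sigma_qV$. By \eqref{weyl}, the $j$th smallest singular value of $F$ is at least $1-\sigma_j$. So the denominator is at least $(1-\sigma_1)\cdots(1-\sigma_q)V$. Using \eqref{det}, item~1 and the arithmetic-geometric mean inequality, we obtain
\[ \frac{\|r_q\|_A}{\|r_0\|_A}\le\prod_{j=1}^q\frac{\sigma_j}{1-\sigma_j}\le\prod_{j=1}^q\frac{2\sigma_j}{1-\sigma_j^2}\le{\rm e}^\HH\Bigl(\frac{4\HH}q\Bigr)^{q/2}. \]
The last assertion follows from ${\rm e}^{1/20}/\sqrt5<\frac12$.
\end{proof}

Theorem~\ref{t:det} has two corollaries. The first gives the MS symbol without finite overlap, and the second gives an iteration count independent of $n$.

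\begin{corollary}\label{c:any}
Let $\{A_n\}_n\glt\kappa$ be a uniformly integrable sequence of HPD matrices such that $\{A_n^{-1}\}_n$ is l.u.i. If the first-visit partitions of the covers are thin, then $\{P^{MS}(A_n)\}_n\glt\kappa$ and {\rm(MS)} holds.
\end{corollary}
\begin{proof}
Let $P_n$ be the BJ preconditioner for the first-visit partition. By Lemma~\ref{l:adm}(c) and Theorem~\ref{t:thin}, $P_n\approx A_n$. Also, $\|P_n\|_1=\|A_n\|_1=O(N)$. So $\{A_n^{-1}P_n-I\}_n$ is zero-distributed and l.u.i., and \eqref{logs} gives
\[ \HH=\log\det(A_n^{-1}P_n)\le\sum_j\log\bigl(1+\sigma_j(A_n^{-1}P_n-I)\bigr)=o(N). \]
Theorem~\ref{t:det} yields (MS) and $\widehat E\approx O$. Hence $E(A_n)\approx O$, and we conclude as in \eqref{EP}.
\end{proof}

\begin{corollary}
Let $d=s=1$ and $A_n=T_n(f)$, where $f\ge0$, $f,\log f\in L^1$ and $\beta=\sum_{k\ge1}k|(\log f)_k|^2<\infty$. For a cover by $\nu$ intervals, with any overlap and in any order, we have $\HH\le2\nu\beta$. Hence $\|r_q\|_{A_n}\le2^{-q}\|r_0\|_{A_n}$ for all $n$ and all $q\ge40\nu\beta$.
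\end{corollary}
\begin{proof}
By the strong Szeg\H{o} theorem \cite[Chapters~2 and~6]{Simon}, the numbers $\log\det T_p(f)-p(\log f)_0$ are non-negative, non-decreasing in $p$, and converge to $\beta$. The endpoints of the subdomains cut the grid into fewer than $2\nu$ intervals, each contained in one $W_k$. Let $p_1,p_2,\ldots$ be their lengths, whose sum is $n$. Fischer's inequality gives $\HH\le\sum_i\log\det T_{p_i}(f)-\log\det T_n(f)\le2\nu\beta$.
\end{proof}

\section{Conclusions and perspectives}\label{sec:c}

For covers with finite overlap and a.e.\ invertible symbols, we have replaced the assumptions of \cite{GRS} on the number, convergence and regularity of the subdomains by necessary and sufficient conditions. On admissible HPD sequences, the rescaled AS preconditioner needs thin covers and the MS preconditioner needs deep covers. On all GLT sequences, the condition for AS, BJ, BGS, and for MS with vanishing overlap, is that the covers be thin and macroscopic. Two questions remain open.
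\begin{enumerate}
\item Which covers with non-vanishing overlap make MS preserve the symbol of every GLT sequence? Neither thinness nor the macroscopic property is necessary, because $E(A)=O$ as soon as one subdomain is the whole grid.
\item What replaces depth when the overlap is not finite? Corollary~\ref{c:any} gives a sufficient condition. Depth is no longer necessary, because for a given HPD sequence sufficiently many point Gauss--Seidel sweeps make $E(A_n)$ as small as desired.
\end{enumerate}

\begin{thebibliography}{99}
\footnotesize

\bibitem{bgd}
{\sc Barbarino G., Garoni C., Serra-Capizzano S.}
{\em Block generalized locally Toeplitz sequences: theory and applications in the multidimensional case.}
Electron. Trans. Numer. Anal. 53 (2020) 113--216.

\bibitem{Bhatia}
{\sc Bhatia R.}
{\em Matrix Analysis.}
Springer, New York (1997).

\bibitem{GRS}
{\sc Garoni C., Rifqui A., Serra-Capizzano S.}
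{\em Analysis of block Jacobi/Gauss--Seidel and additive/multiplicative Schwarz preconditioning through the theory of GLT sequences, with applications to domain decomposition discretizations.}
arXiv:2608.15183.

\bibitem{book}
{\sc Garoni C., Serra-Capizzano S.}
{\em Generalized Locally Toeplitz Sequences: Theory and Applications (Volumes I and II).}
Springer, Cham (2017, 2018).

\bibitem{GLH}
{\sc Garoni C., Serra-Capizzano S.}
{\em Block Jacobi/Gauss--Seidel preconditioning for GLT sequences, and GLH sequences.}
arXiv:2606.01888.

\bibitem{GK}
{\sc Gohberg I. C., Krein M. G.}
{\em Theory and Applications of Volterra Operators in Hilbert Space.}
American Mathematical Society, Providence (1970).

\bibitem{GO}
{\sc Griebel M., Oswald P.}
{\em On the abstract theory of additive and multiplicative Schwarz algorithms.}
Numer. Math. 70 (1995) 163--180.

\bibitem{Kaporin}
{\sc Kaporin I. E.}
{\em New convergence results and preconditioning strategies for the conjugate gradient method.}
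Numer. Linear Algebra Appl. 1 (1994) 179--210.

\bibitem{Meany}
{\sc Meany R. K.}
{\em A matrix inequality.}
SIAM J. Numer. Anal. 6 (1969) 104--107.

\bibitem{Moret}
{\sc Moret I.}
{\em A note on the superlinear convergence of GMRES.}
SIAM J. Numer. Anal. 34 (1997) 513--516.

\bibitem{PJM}
{\sc Patel V., Jahangoshahi M., Maldonado D. A.}
{\em Randomized block adaptive linear system solvers.}
arXiv:2204.01653.

\bibitem{RRS1}
{\sc Rifqui A., Ratnani A., Serra-Capizzano S.}
{\em Block Schwarz methods and preconditioning strategies using generalized locally Toeplitz tools -- Part I: Analysis of the preconditioners and numerical validation.}
arXiv:2602.04603.

\bibitem{RRS2}
{\sc Rifqui A., Ratnani A., Serra-Capizzano S.}
{\em Block Schwarz methods and preconditioning strategies using generalized locally Toeplitz tools -- Part II: Analysis of the preconditioned matrix-sequences and numerical validation.}
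arXiv:2612.31702.

\bibitem{SBG}
{\sc Serra-Capizzano S., Bertaccini D., Golub G. H.}
{\em How to deduce a proper eigenvalue cluster from a proper singular value cluster in the nonnormal case.}
SIAM J. Matrix Anal. Appl. 27 (2005) 82--86.

\bibitem{Simon}
{\sc Simon B.}
{\em Orthogonal Polynomials on the Unit Circle. Part 1: Classical Theory.}
American Mathematical Society, Providence (2005).

\bibitem{Tilli}
{\sc Tilli P.}
{\em Locally Toeplitz sequences: spectral properties and applications.}
Linear Algebra Appl. 278 (1998) 91--120.

\end{thebibliography}
\end{document}
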